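# Rank-Constrained Denoising Score Matching: Learning Curves from a Single Scalar Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank constraint on a score network acts as a regularizer, and its effect can be computed exactly in a random-feature model. George and Macris (2026a) obtained the limiting test and train errors of this model. Their proof assumes Gaussian equivalence and applies operator-valued free probability to a $9\times9$ block pencil, with software generating the resulting eighteen fixed-point equations. We give an elementary proof of their theorem. At a negative spectral parameter, and conditionally on the data, the relevant resolvent is that of a ridge regression with independent rows. One leave-one-out step and one $2\times2$ determinant then yield a single monotone scalar equation. Gaussian equivalence is a consequence of the proof and is no longer a hypothesis. We also recover the original formulas by solving the eighteen equations explicitly in terms of the scalar root.

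## 1 Introduction

Score networks in diffusion models often pass information through a bottleneck. George and Macris (2026a), cited below as GM, model this by a random-feature score whose trainable layer has rank at most $r$. Their main theorem gives the limiting test and train errors when the sample size, width, data dimension and rank grow in proportion to the ambient dimension. The resulting curves show when additional rank causes overfitting.

The errors are governed by the matrix $(VV^T-zU)^{-1}$, where $U$ and $V$ are empirical moment matrices. After a Gaussian replacement, $VV^T$ is a polynomial of degree six in four independent random matrices. GM average over all four at once, which leads to a large pencil and a large system of equations.

In this work, we hold the data fixed and average over the neurons first. In the neuron variables, $U$ and $VV^T$ are only quadratic. The data enter through coefficient matrices that split into $2\times2$ blocks in the singular basis of the data matrix. The remaining average is an integral against the Marchenko–Pastur law.

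### 1.1 Main Findings

- The learning curves are determined by one scalar equation. For $z<0$ it has exactly one positive root (Theorem 1).
- The limiting spectrum has no atom on $(0,\infty)$. This is what allows a sharp rank cutoff to pass to the limit.
- The scalar root gives the four block traces used by GM and an explicit solution of their system. Their Gaussian equivalence hypothesis always holds (Theorem 2).

Together, Theorems 1 and 2 contain the main theorem of GM.

## 2 Related Works

**Random features and diffusion learning curves.** George, Veiga and Macris (2026) combined Gaussian equivalence with linear pencils to analyze ridge-regularized score matching. Kim and Lee (2026) use the same method for conditional models. George and Macris (2026b) treat manifold data through deterministic equivalents, without a rank constraint. For the rank-constrained theorem, the only proof we know is that of GM, which uses the software of Subramonian and Dohmatob (2025). The model, the approximations of the moment matrices and the choice of resolvent traces are due to GM. We prove every statement about them that we use.

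**Sample covariance matrices.** Our leave-one-out lemma is a short real-variable version of a standard extension of the theorem of Marchenko and Pastur (1967). The observation that concentration of quadratic forms suffices appears in Bai and Zhou (2008), Pajor and Pastur (2009) and Yaskov (2016). Conditioning on the data and using the independence of the neurons is the approach of Louart, Liao and Couillet (2018).

**Kernel linearization and reduced-rank regression.** El Karoui (2010) and Fan and Wang (2020) linearize kernels on nearly orthogonal vectors. Bounding a Gram matrix below through its higher Hermite components is also a known device (Nguyen and Mondelli, 2020). The description of reduced-rank regression by an eigenvalue problem is classical (Izenman, 1975). Our contribution is the factorization that brings the rank-constrained problem within reach of these tools, and the reduction that follows from it.

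## 3 Preliminaries

### 3.1 Score Model and Estimator

Fix $t>0$, and put $a=e^{-t}$ and $h=1-a^2$. Let $x\sim\mathcal N(0,\operatorname{diag}(I_D,0))$ and $\zeta\sim\mathcal N(0,I_d)$ be independent, and let $y=ax+\sqrt h\,\zeta$. The training samples $x_1,\dots,x_n$ are independent copies of $x$.

We absorb normalizations into the matrices. Thus $X=n^{-1/2}[x_1,\dots,x_n]$, and $X_1$ consists of its first $D$ rows. The matrix $W=[W_1,W_2]\in\mathbb R^{p\times d}$ is independent of the data and has i.i.d. $\mathcal N(0,1/d)$ entries. Its rows are $w_i$, and $W_1$ has $D$ columns.

The score model is $s_A(y)=-y+A\phi$, where $\phi=\varrho(Wy)$. With $\tau=y-\zeta/\sqrt h=ax-a^2\zeta/\sqrt h$, the denoising residual is $\sqrt h\,s_A(y)+\zeta=\sqrt h\,(A\phi-\tau)$. Hence

$$
\mathcal L_{\rm test}(A)=\frac hd\,\mathbb E_{x,\zeta}\|A\phi-\tau\|^2,\qquad
\mathcal L_{\rm train}(A)=\frac hd\,\widehat{\mathbb E}\|A\phi-\tau\|^2, \tag{1}
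$$

where $\widehat{\mathbb E}$ averages over $\zeta$ and over $x$ uniform on the training set. Define

$$
U=\widehat{\mathbb E}\,\phi\phi^T,\quad V=\widehat{\mathbb E}\,\phi\tau^T,\quad
\bar U=\mathbb E_{x,\zeta}\,\phi\phi^T,\quad \bar V=\mathbb E_{x,\zeta}\,\phi\tau^T,\quad M=V^TU^{-1}V .
$$

The rank-constrained estimator is

$$
\widehat A_r=[V^TU^{-1/2}]_r\,U^{-1/2}, \tag{2}
$$

where $[\,\cdot\,]_r$ keeps the $r$ leading terms of a singular value decomposition.

### 3.2 Notation and Classical Tools

We let $d\to\infty$ with $\psi_\diamond=\diamond/d$ fixed for $\diamond\in\{n,p,D,r\}$, and set $c=\psi_D/\psi_n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $C$ do not depend on $d$. The abbreviation "w.h.p." means with probability tending to one, and $g$ denotes a standard Gaussian variable.

Besides standard Gaussian tail and operator norm bounds (Vershynin, 2018), we use three classical probabilistic results.

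- **Marchenko–Pastur theorem.** The eigenvalue distribution of $X_1X_1^T$ converges weakly in probability to a compactly supported law on $[0,\infty)$. We write $\langle f(\lambda)\rangle$ for averages under this law. The function $k(\theta)=\langle(1+\lambda\theta)^{-1}\rangle$ satisfies

$$
\bigl(1+c\,\theta k(\theta)\bigr)\Big\langle\frac{\lambda}{1+\lambda\theta}\Big\rangle=k(\theta),\qquad\theta\in\mathbb C\setminus(-\infty,0]. \tag{3}
$$

  This is the usual equation $1/m=-w+1/(1+cm)$ for the Stieltjes transform $m(w)$, written at $w=-1/\theta$.

- **Mehler's formula.** For a standard Gaussian vector $\mathbf g$ and unit vectors $u,u'$, the Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(u^T\mathbf g)\mathrm{He}_l(u'^T\mathbf g)=\mathbf 1_{j=l}\,j!\,(u^Tu')^j$.

- **Gaussian Poincaré inequality.** For smooth $f$, $\operatorname{Var}f(\mathbf g)\le\mathbb E\|\nabla f(\mathbf g)\|^2$.

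## 4 Theoretical Study

Let $\sigma^2=a^2\psi_D+h$ and $\varrho_0(u)=\mathbb E\varrho(au+\sqrt h\,g)$. The constants of GM are

$$
\begin{aligned}
\mu&=\sigma^{-1}\mathbb E\,g\varrho(\sigma g), & v^2&=\mathbb E\varrho(\sigma g)^2-\mu^2\sigma^2,\\
v_0^2&=\mathbb E\varrho_0(\sqrt{\psi_D}\,g)^2-a^2\mu^2\psi_D, & s^2&=v^2-v_0^2 .
\end{aligned} \tag{4}
$$

**Assumption 1 (Activation function).** For every $\kappa>0$, the variable $\varrho(\kappa g)$ is square integrable and has mean zero. Moreover, $\mu>0$ and $s>0$.

This is the assumption of GM. Square integrability is implicit there, since the diagonal entries of $\bar U$ have the form $\mathbb E\varrho(\kappa g)^2$. No smoothness is required.

For a scalar unknown $\xi$, set

$$
\begin{gathered}
\alpha=\mu^2\xi,\qquad \beta=v_0^2\xi/\psi_n,\qquad \gamma=1-z\beta,\qquad \delta=1+(a^4-hz)\alpha,\\
\Delta_\lambda=\gamma\delta+a^2\bigl[\beta(1-hz\alpha)-\alpha(z+2a^2)\bigr]\lambda+a^4\alpha\lambda^2,\\
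\Phi_1=\Big\langle\frac{\gamma+a^2\beta\lambda}{\Delta_\lambda}\Big\rangle,\qquad
\Phi_2=\Big\langle\frac{\gamma(1-hz\alpha)-a^2z\alpha\lambda}{\Delta_\lambda}\Big\rangle .
\end{gathered} \tag{5}
$$

A prime on these quantities denotes $\partial/\partial\xi$ at fixed $z$. The scalar equation is

$$
\boxed{\;\frac{\psi_p}{\xi}+s^2z=\psi_D\Big\langle\frac{\Delta_\lambda'}{\Delta_\lambda}\Big\rangle+(\psi_n-\psi_D)\frac{\gamma'}{\gamma}+(1-\psi_D)\frac{\delta'}{\delta}.\;} \tag{6}
$$

**Theorem 1 (Limiting test and train errors).** *Let Assumption 1 hold. For each $z<0$, equation (6) has a unique root $\xi(z)>0$. This root extends analytically to $\mathbb C\setminus[0,\infty)$, where it still satisfies (6). Define*

$$
e_1=\xi,\qquad e_2=\psi_D\,\xi\Phi_1,\qquad e_3=\frac{(1-\psi_D)\xi}{\delta},\qquad
\mathbf s_\nu=-\frac1z\Big(\psi_D\Phi_2+(1-\psi_D)\frac{1-hz\alpha}{\delta}\Big). \tag{7}
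$$

*The eigenvalue distribution of $M$ converges weakly in probability to a law $\nu$ with Stieltjes transform $\mathbf s_\nu$. This law has no atom in $(0,\infty)$.*

*Suppose that $\Gamma>0$ satisfies $\nu((\Gamma,\infty))=\psi_r$. Put $\omega=1+h(\sigma^2-2)$ and*

$$
\mathbf m(z)=\mu^2e_2(z)+\Big(h\mu^2-\frac{2a^4\mu^2}{z}\Big)e_3(z)+v^2e_1(z).
$$

*Then*

$$
\begin{aligned}
\mathcal L_{\rm test}(\widehat A_r)&\xrightarrow{\ \mathbb P\ }\omega+\frac h\pi\lim_{K\to\infty}\lim_{\eta\downarrow0}\int_\Gamma^Kx\,\Im\mathbf m(x+i\eta)\,dx,\\
\mathcal L_{\rm train}(\widehat A_r)&\xrightarrow{\ \mathbb P\ }\omega-\frac h\pi\lim_{K\to\infty}\lim_{\eta\downarrow0}\int_\Gamma^Kx\,\Im\mathbf s_\nu(x+i\eta)\,dx .
\end{aligned} \tag{8}
$$

*Proof sketch.* The complete proof is in Appendix A.1. Both errors are sums over the $r$ leading solutions of $VV^Tq=\ell Uq$. They are therefore integrals against positive measures on $[0,\infty)$, and such measures are determined by their Stieltjes transforms at $z<0$. Up to a negligible error,

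$$
VV^T-zU=ZTZ^T+s^2|z|\,I,
$$

where $T\succ0$ depends only on $X$ and $z$, and the rows of $Z$ are independent given $X$. The Sherman–Morrison formula expresses all the required traces through one scalar. In the singular basis of $X$, its equation becomes (6). ∎

GM state (8) in terms of four limiting block traces of the inverse of a pencil $L(z)$. These belong to a solution of eighteen equations. The pencil and the equations are written out in (20) and (21). The next theorem shows that their formulas agree with (7).

**Theorem 2 (Solution of the pencil equations).** *Let Assumption 1 hold and let $\Im z>0$. The normalized traces of the blocks $00$, $17$, $22$ and $44$ of $L(z)^{-1}$ converge in probability to*

$$
G_{00}=-\frac{s^2z\xi}{\psi_p},\qquad G_{17}=-a^2\mu\,\xi\Phi_1,\qquad G_{22}=\frac{1-hz\alpha}{\delta},\qquad G_{44}=\Phi_2 . \tag{9}
$$

*These four numbers extend to a solution of the eighteen equations. In terms of them, (7) reads*

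$$
\begin{gathered}
e_1=-\frac{\psi_p}{s^2z}G_{00},\qquad e_2=-\frac{\psi_D}{a^2\mu}G_{17},\qquad e_3=\frac{1-\psi_D}{a^4\mu^2}(1-G_{22}),\\
\mathbf s_\nu=\frac{\psi_D(1-G_{44})+(1-\psi_D)(1-G_{22})-1}{z}.
\end{gathered}
$$

*The Gaussian equivalence assumption of GM also holds.*

If $D=d$, the block $22$ is empty and $G_{22}$ enters with coefficient zero.

*Proof sketch.* Back-substitution identifies the four blocks. The eighteen equations are Cramer's rule for two $2\times2$ inverses, together with scalar relations. The two inverses express (3) at a $2\times2$ matrix argument, and the equation for $G_{00}$ is (6). Appendix A.2 gives the details. ∎

## 5 Discussion

**What becomes simpler.** Appendix A.1 alone derives the learning curves. Appendix A.2 translates them into the notation of GM. The two derivations compare as follows.

| Step | GM | This paper |
|---|---|---|
| Moment matrices | Six entrywise expansions | One linearization formula and a variance bound |
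| Nonlinear features | Gaussian equivalence, assumed | Poincaré inequality |
| Limiting traces | $9\times9$ pencil, operator-valued free probability, symbolic software | Sherman–Morrison, Marchenko–Pastur, one $2\times2$ determinant |
| Unknowns | Eighteen | One |
| Choice of solution | By reference to the limiting resolvent | The unique positive root |

**The rank cutoff.** At an atom of $\nu$, Stieltjes inversion from the endpoint $\Gamma$ would count half of the atom, while the condition $\nu((\Gamma,\infty))=\psi_r$ counts none of it. Formula (8) therefore requires $\nu(\{\Gamma\})=0$, which GM use implicitly. Here it follows from (6), which gives $\Im\xi(z)\le C/|z|$.

## 6 Conclusion, Limitations, and Future Work

We proved the rank-constrained learning curves by reducing them to a ridge resolvent and a scalar equation, without assuming Gaussian equivalence. As in GM, the diffusion time is fixed, the data are Gaussian on a subspace, and no convergence rate is given. The computation of the traces uses the data matrix mainly through its singular values, so general data covariances are a natural next case.

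## References

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 18:425–442.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics*, 38:1–50.

Fan, Z. and Wang, Z. (2020). Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 33.

George, A. J. and Macris, N. (2026a). Denoising score matching in diffusion models: The effect of rank constraints on generalization. arXiv:2610.20850.

George, A. J. and Macris, N. (2026b). Asymptotic learning curves for diffusion models with random features score and manifold data. arXiv:2603.22962.

George, A. J., Veiga, R., and Macris, N. (2026). Denoising score matching with random features: Insights on diffusion models from precise learning curves. *J. Stat. Mech.*, 084009. arXiv:2502.00336.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. *J. Multivariate Analysis*, 5:248–264.

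Kim, G. and Lee, S. (2026). Memorization and malign generalization in conditional diffusion models with random features. arXiv:2610.11288.

Louart, C., Liao, Z., and Couillet, R. (2018). A random matrix approach to neural networks. *Annals of Applied Probability*, 28:1190–1248.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sbornik*, 1:457–483.

Nguyen, Q. and Mondelli, M. (2020). Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 33.

Pajor, A. and Pastur, L. (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Mathematica*, 195:11–29.

Subramonian, A. and Dohmatob, E. (2025). auto-fpt: Automating free probability theory calculations for machine learning theory. arXiv:2504.10754.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

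Yaskov, P. (2016). A short proof of the Marchenko–Pastur theorem. *Comptes Rendus Mathématique*, 354:319–322. arXiv:1506.04922.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

Let $F\in\mathbb R^{p\times n}$ have entries $n^{-1/2}\varrho_0(w_i^Tx_l)$, and set

$$
U_0=FF^T+h\mu^2WW^T+s^2I,\qquad V_0=aFX^T-a^2\mu W, \tag{10}
$$

$$
Z=[F,\ \mu W],\qquad
\Sigma=\begin{pmatrix}a^2\mu^2X^TX+(v_0^2/\psi_n)I_n&a\mu^2X^T\\ a\mu^2X&\mu^2I_d\end{pmatrix}.
$$

Given $X$, the rows $Z_i$ of $Z$ are i.i.d. Write $P\approx\tilde P$ if $\|P-\tilde P\|_*=o_{\mathbb P}(d)$. In that case $\operatorname{tr}S(P-\tilde P)=o_{\mathbb P}(d)$ for every matrix $S$ of bounded norm, random or not. The following lemma is proved in Section A.1.5.

**Lemma 1 (Moments).**

*(a) W.h.p., $U\succeq I/C$ and $\|M\|\le C$. Also $\operatorname{tr}U=O_{\mathbb P}(d)$.*

*(b) We have $U\approx U_0$, $VV^T\approx V_0V_0^T$, and*

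$$
\bar U\approx\mu^2W_1W_1^T+h\mu^2W_2W_2^T+v^2I,\qquad \bar VV^T\approx a^4\mu^2W_2W_2^T .
$$

*(c) Uniformly over $X$ in a set of probability tending to one, $\|X\|\le C$ and*

$$
\sup_{\|S\|\le1}\mathbb E\Big|Z_1^TSZ_1-\frac1d\operatorname{tr}S\Sigma\Big|\longrightarrow0, \tag{11}
$$

*where the expectation is conditional on $X$.*

#### A.1.1 Test and Train Errors

Let $\ell_1\ge\dots\ge\ell_p\ge0$ be the eigenvalues of $U^{-1/2}VV^TU^{-1/2}$. The nonzero ones are those of $M$. Write the orthonormal eigenvectors used in (2) as $U^{1/2}q_j$. Then

$$
q_j^TUq_l=\mathbf 1_{j=l},\qquad VV^Tq_j=\ell_jUq_j,\qquad \sum_jq_jq_j^T=U^{-1},\qquad \widehat A_r=V^T\sum_{j\le r}q_jq_j^T .
$$

In particular, $\widehat A_r^T\widehat A_r=\sum_{j\le r}\ell_jq_jq_j^T$.

Expand the squares in (1). In both errors, the term without $A$ tends to $ha^2\psi_D+a^4=\omega$. The remaining terms of the test error are $\frac hd\sum_{j\le r}q_j^T(\ell_j\bar U-2\bar VV^T)q_j$. Those of the train error are the same without the bars. Lemma 1(a,b) gives

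$$
\begin{aligned}
\mathcal L_{\rm train}(\widehat A_r)&=\omega-\frac hd\sum_{j\le r}\ell_j+o_{\mathbb P}(1),\\
\mathcal L_{\rm test}(\widehat A_r)&=\omega+\frac hd\sum_{j\le r}\Big[v^2\ell_j\|q_j\|^2+\mu^2\ell_j\|W_1^Tq_j\|^2+\mu^2(h\ell_j-2a^4)\|W_2^Tq_j\|^2\Big]+o_{\mathbb P}(1).
\end{aligned} \tag{12}
$$

W.h.p., every summand is bounded by a constant.

Let $\hat\nu$ be the eigenvalue distribution of $M$. Let $\hat\nu_1,\hat\nu_2,\hat\nu_3$ place the masses $\|q_j\|^2/d$, $\|W_1^Tq_j\|^2/d$ and $\|W_2^Tq_j\|^2/d$, respectively, at the points $\ell_j$. We have

$$
Q(z):=(VV^T-zU)^{-1}=\sum_j\frac{q_jq_j^T}{\ell_j-z}. \tag{13}
$$

The Stieltjes transforms of $\hat\nu_1,\hat\nu_2,\hat\nu_3$ and $\hat\nu$ are therefore

$$
\frac1d\operatorname{tr}Q,\qquad \frac1d\operatorname{tr}W_1^TQW_1,\qquad \frac1d\operatorname{tr}W_2^TQW_2,\qquad \frac1z\Big(\frac1d\operatorname{tr}V^TQV-1\Big). \tag{14}
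$$

#### A.1.2 Leaving Out One Neuron

**Lemma 2 (Ridge resolvent).** *Let $Z$ have $p$ i.i.d. rows of dimension $O(d)$ that satisfy (11) for a deterministic $\Sigma\succeq0$. Let $T\succ0$ and $S$ be deterministic, and suppose that $\Sigma,T,T^{-1},S$ have bounded norm. Fix $\kappa>0$, and put $Q_0=(ZTZ^T+\kappa I)^{-1}$ and $\hat\xi=\frac1d\operatorname{tr}Q_0$. Then*

$$
\frac1d\operatorname{tr}S\Big[Z^TQ_0Z-(I+\hat\xi\Sigma T)^{-1}\hat\xi\Sigma\Big]\xrightarrow{\ \mathbb P\ }0 .
$$

*Proof.* Replacing $(Z,\Sigma,S)$ by $(ZT^{1/2},\,T^{1/2}\Sigma T^{1/2},\,T^{-1/2}ST^{-1/2})$, we may assume $T=I$. Let

$$
R=(I+Z^TZ/\kappa)^{-1}=I-Z^TQ_0Z,
$$

and let $R_i$ be the same matrix formed without row $i$. The Sherman–Morrison formula and the identity $\kappa Q_0=I-ZRZ^T/\kappa$ give

$$
RZ_i=\frac{R_iZ_i}{1+Z_i^TR_iZ_i/\kappa}=\kappa\,(Q_0)_{ii}\,R_iZ_i .
$$

Since $I-R=\kappa^{-1}\sum_iRZ_iZ_i^T$, we obtain

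$$
\operatorname{tr}S(I-R)=\sum_i(Q_0)_{ii}\,Z_i^TSR_iZ_i .
$$

The matrix $R_i$ is independent of $Z_i$ and has norm at most one. The difference $R_i-R$ has rank and norm at most one. By (11), $Z_i^TSR_iZ_i-\frac1d\operatorname{tr}SR\Sigma\to0$ in $L^1$, uniformly in $i$. As $0\le(Q_0)_{ii}\le1/\kappa$, it follows that

$$
\frac1d\operatorname{tr}S\bigl[I-R(I+\hat\xi\Sigma)\bigr]\xrightarrow{\ \mathbb P\ }0 .
$$

Apply this with $(I+u\Sigma)^{-1}S$ in place of $S$. The resulting expression is Lipschitz in $u\in[0,\psi_p/\kappa]$, with a constant independent of $d$. A finite grid shows that the convergence is uniform in $u$, so we may take $u=\hat\xi$. This gives $\frac1d\operatorname{tr}S[(I+\hat\xi\Sigma)^{-1}-R]\to0$, which is the claim. ∎

#### A.1.3 Fixed-Point Equation

Fix $z<0$. We show that the four quantities in (14) converge to those in (7).

**Step 1: Replace $(U,V)$ by $(U_0,V_0)$.** Let $Q_0=(V_0V_0^T-zU_0)^{-1}$. W.h.p., both $Q$ and $Q_0$ have bounded norm. Lemma 1(b) and the resolvent identity give $Q\approx Q_0$, which settles the first three traces.

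For the fourth, move $(\tilde P,\tilde U)$ linearly from $(V_0V_0^T,U_0)$ to $(VV^T,U)$, and put $\tilde Q=(\tilde P-z\tilde U)^{-1}$. The derivative of $\operatorname{tr}\tilde Q\tilde P$ along this segment is

$$
\operatorname{tr}(\tilde Q-\tilde Q\tilde P\tilde Q)(VV^T-V_0V_0^T)+z\operatorname{tr}\tilde Q\tilde P\tilde Q\,(U-U_0).
$$

It is uniformly $o_{\mathbb P}(d)$, because $0\preceq\tilde Q\tilde P\tilde Q\preceq\tilde Q\preceq CI$.

**Step 2: Factorize.** Put

$$
B=\begin{pmatrix}aX^T\\-a^2I_d\end{pmatrix},\qquad T=BB^T-z\operatorname{diag}(I_n,hI_d),\qquad \kappa=-s^2z .
$$

Then $T\succeq h|z|I$, and (10) gives

$$
V_0=ZB,\qquad V_0V_0^T-zU_0=ZTZ^T+\kappa I . \tag{15}
$$

By Lemma 1(c), Lemma 2 applies conditionally on $X$.

**Step 3: Split into blocks.** Use the singular vectors of $X_1$ as bases of $\mathbb R^n$ and $\mathbb R^D$. A singular value $\sqrt\lambda$ pairs one direction of $\mathbb R^n$ with one of $\mathbb R^D$. On this pair, $\xi\Sigma$, $B$ and $T$ become

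$$
\xi\Sigma_\lambda=\begin{pmatrix}\beta+a^2\alpha\lambda&a\alpha\sqrt\lambda\\ a\alpha\sqrt\lambda&\alpha\end{pmatrix},\qquad
b_\lambda=\begin{pmatrix}a\sqrt\lambda\\-a^2\end{pmatrix},\qquad
T_\lambda=b_\lambda b_\lambda^T-z\begin{pmatrix}1&0\\0&h\end{pmatrix}.
$$

At $\lambda=0$ both matrices are diagonal. Their first coordinate describes each unpaired direction of $\mathbb R^n$, and their second describes each unpaired direction of $\mathbb R^d$. We have

$$
\begin{aligned}
\operatorname{tr}\xi\Sigma_\lambda T_\lambda&=a^2\beta\lambda+a^4\alpha(\lambda-1)^2-z(\beta+a^2\alpha\lambda+h\alpha),\\
\det\xi\Sigma_\lambda T_\lambda&=\alpha\beta z\,(hz-ha^2\lambda-a^4).
\end{aligned}
$$

The formula $\det(I+P)=1+\operatorname{tr}P+\det P$ now gives $\det(I+\xi\Sigma_\lambda T_\lambda)=\Delta_\lambda$. Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $X_1X_1^T$. Since $\Delta_0=\gamma\delta$, the following holds whether $n\ge D$ or $n<D$:

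$$
\det(I+\xi\Sigma T)=\gamma^{\,n-D}\,\delta^{\,d-D}\prod_{j\le D}\Delta_{\lambda_j}. \tag{16}
$$

Let $Y_\lambda=(I+\xi\Sigma_\lambda T_\lambda)^{-1}\xi\Sigma_\lambda$. Differentiating $\log\det(I+\xi\Sigma_\lambda T_\lambda)$ in the $(2,2)$ entry of $T_\lambda$ gives the first identity below. The matrix determinant lemma, applied to remove $b_\lambda b_\lambda^T$ from $T_\lambda$, gives the second:

$$
(Y_\lambda)_{22}=\alpha\,\frac{\gamma+a^2\beta\lambda}{\Delta_\lambda},\qquad
1-b_\lambda^TY_\lambda b_\lambda=\frac{\gamma(1-hz\alpha)-a^2z\alpha\lambda}{\Delta_\lambda}. \tag{17}
$$

**Step 4: Take the limit.** Start from $p=\operatorname{tr}Q_0(ZTZ^T+\kappa I)$. Lemma 2 with $S=T$ gives

$$
\psi_p=\kappa\hat\xi+f_d(\hat\xi)+o_{\mathbb P}(1),\qquad f_d(\xi)=\frac\xi d\,\partial_\xi\log\det(I+\xi\Sigma T).
$$

The eigenvalues $\theta$ of $\Sigma T$ are nonnegative, so $f_d(\xi)=\frac1d\sum_\theta\frac{\xi\theta}{1+\xi\theta}$ is nondecreasing on $[0,\infty)$. For the same reason, $\Delta_\lambda,\gamma,\delta\ge1$ there.

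By (16) and the Marchenko–Pastur theorem, $f_d\to f$ locally uniformly in probability, where $f(\xi)$ is $\xi$ times the right side of (6). The function $\kappa\xi+f(\xi)$ is continuous, vanishes at zero, and has slope at least $\kappa$. Hence (6) has a unique positive root $\xi$, and $\hat\xi\to\xi$ in probability.

Finally, apply Lemma 2 with $S$ equal to the projections of $\mathbb R^n\oplus\mathbb R^D\oplus\mathbb R^{d-D}$ onto its last two summands, and with $S=BB^T$. By (17), in probability,

$$
\begin{gathered}
\frac{\mu^2}d\operatorname{tr}W_1^TQ_0W_1\to\psi_D\alpha\Phi_1,\qquad
\frac{\mu^2}d\operatorname{tr}W_2^TQ_0W_2\to\frac{(1-\psi_D)\alpha}\delta,\\
1-\frac1d\operatorname{tr}V_0^TQ_0V_0\to\psi_D\Phi_2+(1-\psi_D)\frac{1-hz\alpha}{\delta}.
\end{gathered}
$$

These are the formulas (7).

#### A.1.4 Recovering the Limiting Errors

**Step 1: Convergence of the measures.** W.h.p., the measures $\hat\nu,\hat\nu_1,\hat\nu_2,\hat\nu_3$ have bounded mass and are supported in $[0,C]$. Such measures form a weakly compact set, and each is determined by its Stieltjes transform on the negative axis. They therefore converge weakly in probability to deterministic measures $\nu,\nu_1,\nu_2,\nu_3$.

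The transforms of these limits extend $\mathbf s_\nu,e_1,e_2,e_3$ analytically to $\mathbb C\setminus[0,\infty)$. Since $\xi=e_1$ is positive on the negative axis, $\nu_1\ne0$. Thus $\Im\xi>0$ when $\Im z>0$.

**Step 2: Continuation of the formulas.** Let $\Im z>0$ and $\lambda\ge0$. Each eigenvalue $\theta$ of $\Sigma_\lambda T_\lambda$ is an eigenvalue of $\Sigma_\lambda^{1/2}T_\lambda\Sigma_\lambda^{1/2}$, whose imaginary part is negative semidefinite. So $\Im\theta\le0$, and $\Im(\xi+1/\theta)\ge\Im\xi$ if $\theta\ne0$. Consequently,

$$
1+\xi\theta\ne0,\qquad\Big|\frac{\theta}{1+\xi\theta}\Big|\le\frac1{\Im\xi}. \tag{18}
$$

Each of $\Delta_\lambda,\gamma,\delta$ is a product of at most two such factors $1+\xi\theta$. By (18) and complex conjugation, none of them vanishes on $\mathbb C\setminus[0,\infty)$. The identity theorem extends (6) and (7) to this domain.

**Step 3: Absence of atoms.** Inserting (18) into (6) gives $s^2|z|\le C/\Im\xi$. Hence $\nu_1(\{x\})\le\eta\,\Im\xi(x+i\eta)\to0$ for every $x>0$. The measures $\nu_2$ and $\nu_3$ are at most $C\nu_1$, so they have no positive atoms either.

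For $\nu$, note that $1=q_j^TUq_j\le\|q_j\|\,\|Uq_j\|$ and $\sum_j\|Uq_j\|^2=\operatorname{tr}U$. By Cauchy–Schwarz, every interval $\mathcal I\subset(0,\infty)$ satisfies

$$
\hat\nu(\mathcal I)^2\le\frac{\operatorname{tr}U}{d}\,\hat\nu_1(\mathcal I).
$$

Lemma 1(a) then gives $\nu(\mathcal I)^2\le C\nu_1(\mathcal I)$ whenever the endpoints are not atoms. Shrinking $\mathcal I$ to a point shows that $\nu$ has no positive atom.

**Step 4: The cutoff.** Since $\nu(\{\Gamma\})=0$, the number of $\ell_j>\Gamma$ is $r+o_{\mathbb P}(d)$. The summands in (12) are bounded, so we may replace the condition $j\le r$ by $\ell_j>\Gamma$. Weak convergence gives

$$
\begin{aligned}
\mathcal L_{\rm train}(\widehat A_r)&\xrightarrow{\ \mathbb P\ }\omega-h\int_\Gamma^\infty x\,d\nu,\\
\mathcal L_{\rm test}(\widehat A_r)&\xrightarrow{\ \mathbb P\ }\omega+h\int_\Gamma^\infty\bigl[v^2x\,d\nu_1+\mu^2x\,d\nu_2+\mu^2(hx-2a^4)\,d\nu_3\bigr].
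\end{aligned}
$$

The measures have compact support and no atom at $\Gamma$, so Stieltjes inversion turns these limits into (8). For the term $e_3(z)/z$, write $x\,e_3(z)/z=e_3(z)-i\eta\,e_3(z)/z$ at $z=x+i\eta$. The last term tends to zero boundedly on $[\Gamma,K]$. This proves Theorem 1, given Lemma 1. ∎

#### A.1.5 Derivation of the Moments: Proof of Lemma 1

**(i) The activation.** The condition $\mathbb E\varrho(\kappa g)=0$ for all $\kappa$ says that $u^{-1/2}\bigl(\varrho(\sqrt u)+\varrho(-\sqrt u)\bigr)$ has vanishing Laplace transform. Hence $\varrho$ is odd almost everywhere. It is not linear, since $s>0$.

Let $P$ be a polynomial, let $\kappa$ range over a compact subset of $(0,\infty)$, and let $\epsilon>0$ be small. The $\mathcal N(u,\kappa^2)$ density at $\vartheta$, multiplied by $|P((\vartheta-u)/\kappa)|$, is at most

$$
Ce^{-\epsilon(\vartheta-u)^2}\le Ce^{\epsilon u^2-\epsilon\vartheta^2/2}.
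$$

So for $j=1,2$, the function $\mathbb E[P(g)\varrho(u+\kappa g)^j]$ is continuous in $(u,\kappa)$ and is $O(e^{\epsilon u^2})$ for every $\epsilon>0$. Such functions have finite Gaussian moments of all orders in $u$, and these moments are continuous in the scale parameters. This covers $\varrho_0$ and its derivative $\varrho_0'(u)=ah^{-1/2}\,\mathbb E\,g\varrho(au+\sqrt h\,g)$.

**(ii) One linearization formula.** Call a matrix $\Lambda$ with $O(d)$ rows $u_i$ *regular with scale $\kappa>0$* if $\|\Lambda\|\le C$ and

$$
|u_i^Tu_j-\kappa^2\mathbf 1_{i=j}|\le d^{-2/5}\quad\text{for all } i,j .
$$

By Bernstein's inequality, a union bound and the Gaussian operator norm bound, the matrices

$$
W,\qquad W_1,\qquad [aW_1,\sqrt h\,W],\qquad \sqrt{\psi_n}\,X^T
$$

are w.h.p. regular, with $\kappa^2=1,\psi_D,\sigma^2,\psi_D$ respectively. Whenever we condition on $W$ or on $X$, we assume the corresponding regularity.

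Let $\Lambda$ be regular and let $\varphi_i=f_i(u_i^T\mathbf g)$ be square integrable. Write $\varphi^{\ge3}$ for the component of $\varphi$ in Hermite degrees at least three. By Mehler's formula, distinct coordinates of $\varphi^{\ge3}$ have correlation $O(d^{-6/5})$. Gershgorin's theorem gives, with bounds on both sides in the positive semidefinite order,

$$
\mathbb E\,\varphi^{\ge3}(\varphi^{\ge3})^T=\bigl(1+O(d^{-1/5})\bigr)\operatorname{diag}\bigl(\mathbb E(\varphi_i^{\ge3})^2\bigr). \tag{19a}
$$

Suppose now that the $f_i$ are odd and that, uniformly in $i$,

$$
\mathbb E[\varphi_i\,u_i^T\mathbf g]\to\mu_*\kappa^2,\qquad \mathbb E\varphi_i^2\to\mu_*^2\kappa^2+v_*^2 .
$$

Then $\varphi=\operatorname{diag}(\mu_*+o(1))\Lambda\mathbf g+\varphi^{\ge3}$. So, in operator norm,

$$
\mathbb E\,\varphi\mathbf g^T=\mu_*\Lambda+o(1),\qquad \mathbb E\,\varphi\varphi^T=\mu_*^2\Lambda\Lambda^T+v_*^2I+o(1). \tag{19b}
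$$

We use (19b) in the following three cases. Here $x^{(1)}$ denotes the first $D$ coordinates of $x$.

| Case | Given | $\varphi$ | $\mathbf g$ | $\Lambda$ | $(\mu_*,v_*)$ |
|---|---|---|---|---|---|
| 1 | $W$ | $\phi$ | $(x^{(1)},\zeta)$ | $[aW_1,\sqrt h\,W]$ | $(\mu,v)$ |
| 2 | $W$ | $\bar\phi(x):=\mathbb E_\zeta\phi$ | $x^{(1)}$ | $W_1$ | $(a\mu,v_0)$ |
| 3 | $X$ | $(\varrho_0(w_1^Tx_l))_{l\le n}$ | $\sqrt d\,w_1$ | $\sqrt{\psi_n}\,X^T$ | $(a\mu,v_0)$ |

The hypotheses follow from (i) and (4). Cases 2 and 3 also use $\mathbb E[\sqrt{\psi_D}\,g\,\varrho_0(\sqrt{\psi_D}\,g)]=a\mu\psi_D$. To see this, let $\tilde g$ be an independent copy of $g$. The regression coefficient of $\sqrt{\psi_D}\,g$ on $a\sqrt{\psi_D}\,g+\sqrt h\,\tilde g$ is $a\psi_D/\sigma^2$, and $\mathbb E[\sigma g\,\varrho(\sigma g)]=\mu\sigma^2$.

**(iii) Proof of (b).** Condition on $W$. Case 1 and $a^2+h=1$ give the formula for $\bar U$, with error $o(1)$ in operator norm. Cases 1 and 2 also give

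$$
\begin{gathered}
\mathbb E\,\phi\zeta^T=\sqrt h\,\mu W+o(1),\qquad \bar V=-a^2\mu[0,W_2]+o(1),\\
\mathbb E\operatorname{Cov}_\zeta\phi=\bar U-\mathbb E\bar\phi\bar\phi^T=h\mu^2WW^T+s^2I+o(1).
\end{gathered}
$$

With $\tilde F=n^{-1/2}[\bar\phi(x_1),\dots,\bar\phi(x_n)]$, we have exactly

$$
U=\tilde F\tilde F^T+\widehat{\mathbb E}\operatorname{Cov}_\zeta\phi,\qquad V=a\tilde FX^T-\frac{a^2}{\sqrt h}\,\widehat{\mathbb E}\,\phi\zeta^T .
$$

Each $\widehat{\mathbb E}$ term is an average of $n$ i.i.d. matrices whose mean was just computed. By Mehler's formula, the correlation of $\phi_i$ and $\phi_j$ over $\zeta$ is $O(d^{-2/5})$ for $i\ne j$. Together with (i), this gives $\mathbb E\|\operatorname{Cov}_\zeta\phi\|_F^2=O(d^{6/5})$. Bessel's inequality gives $\mathbb E\|\mathbb E_\zeta\phi\zeta^T\|_F^2\le\mathbb E\|\phi\|^2=O(d)$. Both averages are therefore within $o_{\mathbb P}(\sqrt d)$ of their means in Frobenius norm.

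Next, $\bar\phi_i(x)=\mathbb E_g\varrho(aw_i^Tx+\sqrt h\|w_i\|g)$, and $\|w_i\|\to1$ uniformly in $i$. By (i), $\mathbb E\|\tilde F-F\|_F^2=o(d)$ and $\mathbb E\|F\|_F^2=O(d)$. In particular, $\|V-V_0\|_F=o_{\mathbb P}(\sqrt d)$ and $\|V_0\|_F=O_{\mathbb P}(\sqrt d)$.

Part (b) now follows from the inequalities $\|P\|_*\le\sqrt p\,\|P\|_F$ and $\|P\tilde P^T\|_*\le\|P\|_F\|\tilde P\|_F$. For $\bar VV^T$, we also use that the last $d-D$ columns of $V_0$ equal $-a^2\mu W_2$.

**(iv) Proof of (a).** Let $\chi(u,\kappa)$ be the squared $L^2$ distance from $\varrho(u+\kappa g)$ to the polynomials in $g$ of degree at most two. By (i), $\chi$ is continuous. It is positive because $\varrho$ is odd and not linear. For each sample, discard the Hermite components of degree at most two in $\zeta$, and apply (19a) with $\Lambda=W$. For large $d$, this gives

$$
U\succeq\frac12\operatorname{diag}\Big(\frac1n\sum_l\chi\bigl(aw_i^Tx_l,\sqrt h\|w_i\|\bigr)\Big)_{i\le p}.
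$$

For every $i$, we have $\frac1n\sum_l(w_i^Tx_l)^2=\|X^Tw_i\|^2\le C$. So at least half of the samples satisfy $(w_i^Tx_l)^2\le2C$. For those samples $\chi$ is bounded below, by compactness. Hence $U\succeq I/C$.

The second moment of $\tau-V^TU^{-1}\phi$ under $\widehat{\mathbb E}$ is positive semidefinite. Therefore

$$
M\preceq\widehat{\mathbb E}\,\tau\tau^T=a^2XX^T+(a^4/h)I .
$$

Finally, $\mathbb E[\operatorname{tr}U\mid W]=\operatorname{tr}\bar U=O(d)$.

**(v) Proof of (c).** Condition on $X$. In the notation of Case 3, $Z_1=(\varphi/\sqrt n,\ \mu\mathbf g/\sqrt d)$. Formula (19b) gives $d\,\mathbb EZ_1Z_1^T=\Sigma+o(1)$, so it remains to bound a variance.

The Jacobian $\mathcal J$ of $Z_1$ with respect to $\mathbf g$ has the two blocks $d^{-1/2}\operatorname{diag}(\varrho_0'(w_1^Tx_l))X^T$ and $d^{-1/2}\mu I$. By (i),

$$
\mathbb E\|\mathcal J\|^4\le\frac C{d^2}\Big(1+\sum_l\mathbb E\varrho_0'(w_1^Tx_l)^4\Big)=O(1/d),\qquad \mathbb E\|Z_1\|^4=O(1).
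$$

For $\|S\|\le1$, the Poincaré and Cauchy–Schwarz inequalities give

$$
\operatorname{Var}(Z_1^TSZ_1)\le4\,\mathbb E\|\mathcal J\|^2\|Z_1\|^2=O(d^{-1/2}).
$$

This proves (11). ∎

### A.2 Proof of Theorem 2

#### A.2.1 Gaussian Equivalence and the Linear Pencil

Replace $F$ in (10) by $a\mu WX+v_0\Omega$, where $\Omega$ is independent of $(W,X)$ and has i.i.d. $\mathcal N(0,1/n)$ entries. Given $X$, the rows of $Z$ are then $\mathcal N(0,\Sigma/d)$, so (11) holds. Steps 2–4 of Section A.1.3 used nothing else about their law. Hence, for $z<0$, the four traces of $Q_0$ have the same limits for both choices of $F$.

Formula (13) applies to $(U_0,V_0)$, and $U_0\succeq s^2I$. The four traces are therefore analytic on $\mathbb C\setminus[0,\infty)$ and w.h.p. locally bounded, uniformly in $d$. Vitali's theorem, applied along almost surely convergent subsequences, extends their convergence to $\Im z>0$. The agreement of these limits is the Gaussian equivalence assumption of GM.

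Keep the Gaussian choice of $F$. The pencil of GM is the matrix $L(z)$ of the following linear system in $(u_0,\dots,u_8)$ with right side $(f_0,\dots,f_8)$. We write $u=-u_0/s^2$.

$$
\begin{aligned}
f_0&=-s^2u-h\mu^2(W_1u_1+W_2u_8)-v_0\Omega u_3-a\mu W_1u_6\\
&\qquad+z^{-1}\bigl(a^4\mu^2W_2u_2-a^2\mu W_1u_4+av_0\Omega u_5+a^2\mu W_1u_7\bigr),\\
u_1&=f_1+W_1^Tu,\qquad u_2=f_2+W_2^Tu,\qquad u_8=f_8+W_2^Tu,\\
u_3&=f_3+v_0\Omega^Tu+a\mu X_1^Tu_1,\qquad u_4=f_4-a^2\mu W_1^Tu+aX_1u_3,\\
u_5&=f_5+X_1^Tu_4,\qquad u_6=f_6+X_1u_3,\qquad u_7=f_7+X_1u_5 .
\end{aligned} \tag{20}
$$

Let $V_1$ consist of the first $D$ columns of $V_0$, and suppose that only $f_0,f_2,f_4,f_7$ are nonzero. Then $u_3=F^Tu$ and $u_4=f_4+V_1^Tu$. The first equation becomes

$$
u=Q_0\bigl(zf_0-a^4\mu^2W_2f_2-V_1f_4-a^2\mu W_1f_7\bigr).
$$

The blocks $00$, $17$, $22$ and $44$ of $L^{-1}$ are thus

$$
-s^2zQ_0,\qquad -a^2\mu W_1^TQ_0W_1,\qquad I-a^4\mu^2W_2^TQ_0W_2,\qquad I-V_1^TQ_0V_1 .
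$$

Since $V_1V_1^T=V_0V_0^T-a^4\mu^2W_2W_2^T$, their normalized traces converge to (9). Substituting (9) into (7) gives the formulas displayed in the theorem.

#### A.2.2 The Eighteen Equations

Define

$$
A_0=\begin{pmatrix}1-hz\alpha&-a^3\alpha\\a&1\end{pmatrix},\qquad
A_1=\begin{pmatrix}-a^2z\alpha&a^3\alpha\\-a&0\end{pmatrix},\qquad
J=\begin{pmatrix}\gamma&a\beta\\0&1\end{pmatrix}.
$$

Collect some of the unknowns as

$$
N=\begin{pmatrix}G_{33}&G_{35}\\G_{53}&G_{55}\end{pmatrix},\qquad
P=\begin{pmatrix}\mu(a^2G_{14}-zG_{17})&a\mu G_{17}\\aG_{44}-\frac zaG_{47}&G_{47}\end{pmatrix},\qquad
\tilde G_i=G_{i1}-a^2\mu G_{i4}.
$$

After the change of variable $\psi_pG_{00}=-s^2z\xi$, the system of GM consists of the following $3+6+4+4+1$ equations:

$$
G_{22}=\frac{1-hz\alpha}\delta,\qquad G_{82}=-\frac{a^4\alpha}\delta,\qquad G_{88}=\frac{1+a^4\alpha}\delta, \tag{21a}
$$

$$
\begin{pmatrix}a\mu G_{11}&a\mu G_{14}&a\mu G_{17}\\G_{41}&G_{44}&G_{47}\end{pmatrix}=(A_0+A_1N)^{-1}\begin{pmatrix}a\mu&0&-a^3\alpha\\a^2\mu&1&0\end{pmatrix}, \tag{21b}
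$$

$$
\begin{pmatrix}G_{61}&G_{64}\\G_{71}&G_{74}\end{pmatrix}=N\begin{pmatrix}a\mu G_{11}&a\mu G_{14}\\G_{41}&G_{44}\end{pmatrix}, \tag{21c}
$$

$$
N=(J-cP)^{-1}, \tag{21d}
$$

$$
\begin{aligned}
\frac{\psi_p}\xi={}&-s^2z+(1-\psi_D)\mu^2\bigl[a^4G_{22}-hz(2G_{82}+G_{88})\bigr]\\
&+\psi_D\mu\bigl[-hz\mu\tilde G_1-a^2\tilde G_4-az\tilde G_6+a^2\tilde G_7\bigr]+v_0^2(aG_{53}-zG_{33}).
\end{aligned} \tag{21e}
$$

To obtain the form printed in GM, insert (21b) into (21c) and expand both inverses by Cramer's rule. Their denominator $\mathcal D_0$ is the right side of (21e), and the others are

$$
\mathcal D_1=-s^2z\det(A_0+A_1N),\qquad \mathcal D_2=\psi_n^2s^2z\det(J-cP),\qquad \mathcal D_3=s^2z\delta .
$$

We now construct a solution from $\xi=\xi(z)$.

**Step 1: The two inverses.** The matrix

$$
A_0J+\lambda A_1=\begin{pmatrix}\gamma(1-hz\alpha)-a^2z\alpha\lambda&a\beta(1-hz\alpha)+a^3\alpha(\lambda-1)\\a(\gamma-\lambda)&1+a^2\beta\end{pmatrix}
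$$

has determinant $\Delta_\lambda$, which is nonzero for all $\lambda\ge0$ by (18). Set

$$
R_\lambda=(A_0+\lambda A_1J^{-1})^{-1}=J(A_0J+\lambda A_1)^{-1},\qquad R=\langle R_\lambda\rangle .
$$

Cramer's rule gives $R_{11}=\Phi_1$ and $R_{22}=\Phi_2$.

Let $\Theta=A_0^{-1}A_1J^{-1}$, so that $R_\lambda=(I+\lambda\Theta)^{-1}A_0^{-1}$. Since $\Delta_\lambda\neq0$ for $\lambda\ge0$ and $\det A_1=a^4\alpha\ne0$, the matrix $\Theta$ has no eigenvalue in $(-\infty,0]$. We may therefore evaluate the holomorphic identity (3) at $\Theta$. As $k(\Theta)\Theta=RA_1J^{-1}$, this gives

$$
(J+cRA_1)\,J^{-1}\langle\lambda R_\lambda\rangle=R .
$$

The function $1+c\theta k(\theta)$ never vanishes: at a zero, (3) would force $k(\theta)=0$, and the function would equal one. So $J+cRA_1$ is invertible. Define $N=(J+cRA_1)^{-1}$. Then

$$
NR=J^{-1}\langle\lambda R_\lambda\rangle,\qquad (A_0+A_1N)R=\bigl\langle(A_0+\lambda A_1J^{-1})R_\lambda\bigr\rangle=I . \tag{22}
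$$

Define the remaining unknowns by (21a)–(21c). By (22), the inverse in (21b) is $R$. Hence $G_{17}=-a^2\mu\xi\Phi_1$ and $G_{44}=\Phi_2$, as in (9). The last two columns of (21b) give $P=-RA_1$, which proves (21d).

**Step 2: The scalar equation.** By (21b) and (21c), the vectors $(a\mu\tilde G_1,\tilde G_4)^T$ and $(\tilde G_6,\tilde G_7)^T$ are $a\mu$ times the first columns of $R$ and $NR$. Together with (21a), this turns (21e) into

$$
\frac{\psi_p}\xi+s^2z=(1-\psi_D)\frac{\delta'}\delta+\psi_D\operatorname{tr}(A_0'+A_1'N)R+\psi_n\operatorname{tr}J'N . \tag{23}
$$

Differentiate $\Delta_\lambda=\gamma\det(A_0+\lambda A_1J^{-1})$ logarithmically in $\xi$, average over $\lambda$, and use (22):

$$
\Big\langle\frac{\Delta_\lambda'}{\Delta_\lambda}\Big\rangle=\frac{\gamma'}\gamma+\operatorname{tr}(A_0'+A_1'N)R-\operatorname{tr}J'NRA_1J^{-1}.
$$

Since $cNRA_1=I-NJ$ and $\operatorname{tr}J'J^{-1}=\gamma'/\gamma$, the last trace equals $c^{-1}(\gamma'/\gamma-\operatorname{tr}J'N)$. The right sides of (23) and (6) therefore coincide, and (21e) holds. ∎
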